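# When local subproblem solutions lead a Riemannian augmented Lagrangian method to a global minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a compact connected submanifold of $\mathbb R^n$ *benign* if every second-order stationary point of a linear function on it is a global minimizer. Spheres, Grassmannians, nonsquare Stiefel manifolds and rotation groups are benign. Consider a problem with affine data on such a manifold, and suppose that some multiplier in the safeguarding box gives the Lagrangian quadratic growth on the whole manifold. We prove that the Riemannian augmented Lagrangian method with small penalty parameters and square-summable tolerances converges to the global minimizer from every starting point, whichever approximate second-order stationary points the inner solver returns. No constraint qualification is needed. This property characterizes benign manifolds. If the multiplier is unique, the usual uncapped penalty update has the same guarantee, provided that the penalty starts low and grows slowly, the inner solver descends from the previous iterate, and the tolerances decay geometrically. For benign manifolds contained in a sphere, we give a sharp penalty threshold and show that, for almost all data, the growth and uniqueness assumptions hold exactly when the convex relaxation is exact. On Grassmannians of rank at least two, for almost all affine data, the second-order Euclidean method that penalizes orthogonality cannot converge to a feasible point with bounded penalties. Finally, on the projector formulation of $k$-means, the Riemannian method with small penalties and a large enough box finds the optimal clustering for almost every data set whose Peng–Wei relaxation is exact.

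**Key words.** safeguarded augmented Lagrangian method, embedded submanifold, global minimizer, convex relaxation, two-piece property, $k$-means clustering

**MSC codes.** 90C26, 90C30, 90C46, 53C42

## 1. Introduction

We study the problem

$$
\underset{q\in\mathbb M}{\text{Minimize}}\ f(q)\qquad\text{subject to}\quad H(q)=0,\quad G(q)\le 0, \tag{1.1}
$$

where $\mathbb M$ is a compact submanifold of $\mathbb R^n$, typically given by further equations $h(q)=0$. A Euclidean augmented Lagrangian method penalizes $h$ together with $H$ and $G$. A Riemannian one keeps its iterates on $\mathbb M$ and penalizes only $H$ and $G$ [1, 3, 19, 25].

Andreani, Couto, Ferreira, Haeser, and Prudente [4] compared the two approaches. They proved that feasible limit points of the Riemannian method are Karush/Kuhn–Tucker (KKT) points under constraint qualifications imposed only along $\mathbb M$. They also observed that this method often returns better solutions. Theorems about KKT points cannot account for an observation of that kind. In $k$-means clustering, for instance, every partition of the data is an isolated feasible point and hence a local minimizer. We therefore ask which manifolds $\mathbb M$ lead the method to the *best* local minimizer when its subproblems are solved only locally.

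Call $\mathbb M$ *benign* if linear functions have no nonglobal second-order stationary points on it. Our basic assumption on the problem, (H1) below, is that for some multiplier the Lagrangian grows quadratically on all of $\mathbb M$ around the solution. The safeguarding box is assumed to contain this multiplier, and the subproblems are solved to approximate second-order stationarity. We prove the following.

1. For affine problems satisfying (H1) on a benign manifold, all runs with small penalties and square-summable tolerances converge to the global minimizer. On every other compact connected manifold this fails for some such problem (Theorem 4.1). If the benign manifold lies in a sphere, the penalty threshold is explicit and sharp (Theorem 4.2).
2. If the multiplier is also unique, the penalties need not be capped. It suffices that they start below the threshold and grow slowly, that each subproblem solution be no worse than the previous iterate, and that the tolerances decay geometrically (Theorem 3.2).
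3. On a benign manifold in a sphere, for almost all affine data, the method with small penalties and a large enough box solves (1.1) exactly when replacing $\mathbb M$ by its convex hull does not change the optimal value (Theorem 4.3).
4. On Grassmannians of rank at least two, for almost all affine data, the Euclidean method cannot converge to a feasible point with bounded penalties. If the problem also has a nonglobal strict local minimizer, no choice of parameters makes all Euclidean runs succeed (Theorem 5.1).
5. For almost every data set whose Peng–Wei relaxation is exact, item 1 applies to the projector formulation of $k$-means (Theorem 6.1).

The convergence theorems of section 3 also cover nonlinear data whose Lagrangians have no nonglobal second-order stationary points.

With local subproblem solutions, the existing theory gives first-order points [1, 3, 4, 5, 25], second-order points [2, 9], or convergence from a neighborhood of a solution [18]. Global minimizers are obtained in [8] by solving the subproblems globally. Other results make local conditions sufficient for global optimality by using few constraints on the Stiefel manifold [23], or a large factorization rank in semidefinite programming [10, 12]. The low-rank analysis in [16] requires a localized multiplier and starting point. We do not restrict the number of constraints or the starting point, and both (1.1) and the subproblems may have nonglobal local minimizers.

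Several ingredients are classical. Lemma 3.1 is a nonconvex form of Rockafellar's proximal inequality [22]. With a small penalty, the method resembles Uzawa's dual ascent [6], which minimizes the Lagrangian globally. Up to the treatment of degenerate critical points, benignity is Banchoff's two-piece property from the theory of tight immersions [7, 14]. Our genericity argument is in the spirit of [17].

Section 2 states the algorithm and the assumptions. Section 3 proves the convergence theorems, and section 4 relates them to the geometry of $\mathbb M$. Section 5 treats the Euclidean method, section 6 treats $k$-means, and section 7 concludes.

### 1.1. Notation, terminology, and basic results

Throughout, $\mathbb M\subset\mathbb R^n$ is a compact connected $C^\infty$ embedded submanifold of positive dimension, with the induced metric. The functions $f$, $H:\mathbb M\to\mathbb R^s$ and $G:\mathbb M\to\mathbb R^m$ are $C^2$, and (1.1) is feasible with optimal value $f^*$. Norms are Euclidean (Frobenius for matrices), except that the norm of a linear map is its operator norm.

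We write $\operatorname{Hess}u(p)\succeq-\sigma$ if $\operatorname{Hess}u(p)[\xi,\xi]\ge-\sigma\|\xi\|^2$ for all $\xi\in T_p\mathbb M$. The point $p$ is *second-order stationary* for $u$ if $\operatorname{grad}u(p)=0$ and $\operatorname{Hess}u(p)\succeq0$. For a $C^2$ function $u$ on $\mathbb R^n$,

$$
\operatorname{Hess}u(p)[\xi,\xi]=\xi^\top u''(p)\xi+u'(p)^\top \mathrm{II}_p(\xi,\xi), \tag{1.2}
$$

where the second fundamental form $\mathrm{II}_p$ takes values in the normal space $N_p\mathbb M$.

Put $F=(H,G)$, $\mathcal K=\{0\}^s\times\mathbb R^m_-$ and $\mathcal K^\circ=\mathbb R^s\times\mathbb R^m_+$, and let $\Pi$ be the projection onto $\mathcal K^\circ$. The Lagrangian and the dual value are

$$
L(q,y)=f(q)+y^\top F(q),\qquad f_D=\sup_{y\in\mathcal K^\circ}\ \min_{q\in\mathbb M}L(q,y).
$$

A *KKT multiplier* at a feasible point $p$ is a vector $y\in\mathcal K^\circ$ with $y^\top F(p)=0$ and $\operatorname{grad}L(p,y)=0$.

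The problem is *affine* if $f(q)=c^\top q$ and $F(q)=Aq-b$. In that case, by the minimax theorem, $f_D$ is the value of the *convex relaxation*

$$
\min\{c^\top q\mid q\in\operatorname{conv}\mathbb M,\ Aq-b\in\mathcal K\}. \tag{1.3}
$$

The relaxation is *exact* if $f_D=f^*$.

**Lemma 1.1.** *For all $R,\eta>0$ there is $r>0$ such that, if $p,q\in\mathbb M$, $\|p-q\|\le r$, $\|y\|\le R$ and $\operatorname{Hess}L(p,y)\succeq-\eta$, then*

$$
L(p,y)-L(q,y)\le 2\|\operatorname{grad}L(p,y)\|\,\|p-q\|+4\eta\|p-q\|^2 .
$$

*Proof.* For small $r$, a unit-speed geodesic of length at most $2\|p-q\|$ joins $p$ to $q$. The Hessian is uniformly continuous on the product of the unit tangent bundle and the ball $\|y\|\le R$. Hence, for small $r$, the second derivative of $L(\cdot,y)$ along this geodesic is at least $-2\eta$. Taylor's formula gives the claim. ∎

## 2. Preliminaries

### 2.1. The algorithm

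For $\rho>0$ and $\bar y\in\mathcal K^\circ$, the Powell–Hestenes–Rockafellar function is, up to an additive constant,

$$
L_\rho(q,\bar y)=\max_{z\in\mathcal K^\circ}\Big\{L(q,z)-\frac{\|z-\bar y\|^2}{2\rho}\Big\}
=f(q)+\frac{\|\Pi(\bar y+\rho F(q))\|^2-\|\bar y\|^2}{2\rho}. \tag{2.1}
$$

**Lemma 2.1.** *Let $p\in\mathbb M$, $y=\Pi(\bar y+\rho F(p))$ and $\nu=(y-\bar y)/\rho$. Then:*

(i) *$F(p)-\nu\in\mathcal K$, $\ y^\top F(p)=y^\top\nu$, and $L_\rho(p,\bar y)=f(p)+\bar y^\top\nu+\frac\rho2\|\nu\|^2$.*

(ii) *$L_\rho(p,\bar y)\ge L(p,z)+\frac1{2\rho}\big(\|z-y\|^2-\|z-\bar y\|^2\big)$ for all $z\in\mathcal K^\circ$.*

(iii) *$L_\rho(q,\bar y)-L_\rho(p,\bar y)\le L(q,y)-L(p,y)+\frac\rho2\|F(q)-F(p)\|^2$ for all $q\in\mathbb M$.*

*Proof.* Item (i) follows from Moreau's decomposition of $\bar y+\rho F(p)$ and (2.1). Item (ii) holds because the function maximized in (2.1) is $(1/\rho)$-strongly concave with maximizer $y$. By (ii), for every $z\in\mathcal K^\circ$,

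$$
L(q,z)-\frac{\|z-\bar y\|^2}{2\rho}\le L_\rho(p,\bar y)+L(q,y)-L(p,y)+(z-y)^\top(F(q)-F(p))-\frac{\|z-y\|^2}{2\rho}.
$$

Maximizing over $z$ gives (iii). ∎

**Algorithm 2.1.** Riemannian safeguarded augmented Lagrangian method.

**Step 0.** Choose $p^0\in\mathbb M$, $\tau\in[0,1)$, $\theta>1$, and $\rho_1\in(0,\infty)$, together with a cap $\rho_{\max}\in[\rho_1,\infty]$. Choose a box $\mathcal B=[\lambda_{\min},\lambda_{\max}]^s\times[0,\mu_{\max}]^m$, a vector $\bar y^1\in\mathcal B$, and tolerances $0\le\epsilon_k\to0$. Set $k=1$.

**Step 1.** Find $p^k\in\mathbb M$ such that, with $y^k=\Pi(\bar y^k+\rho_kF(p^k))$ and for all $\xi\in T_{p^k}\mathbb M$,

$$
\|\operatorname{grad}L(p^k,y^k)\|\le\epsilon_k,\qquad
\operatorname{Hess}L(p^k,y^k)[\xi,\xi]+\rho_k\|DF(p^k)\xi\|^2\ge-\epsilon_k\|\xi\|^2. \tag{2.2}
$$

**Step 2.** Set $\nu^k=(y^k-\bar y^k)/\rho_k$.

**Step 3.** If $k=1$ or $\|\nu^k\|_\infty\le\tau\|\nu^{k-1}\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\min\{\theta\rho_k,\rho_{\max}\}$.

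**Step 4.** Let $\bar y^{k+1}$ be the projection of $y^k$ onto $\mathcal B$. Increase $k$ by one and return to Step 1.

For $\rho_{\max}=\infty$, this is Algorithm 2.2 of [4] with the usual safeguard and with a second-order test in the manner of [2, 9].

Every local minimizer of $L_{\rho_k}(\cdot,\bar y^k)$ satisfies (2.2) with zero tolerance, because it also locally minimizes the smooth majorant in Lemma 2.1(iii). If $\epsilon_k>0$ and (2.2) fails at a point, a gradient or negative-curvature step for that majorant decreases $L_{\rho_k}(\cdot,\bar y^k)$ by an amount bounded away from zero. So Step 1 can be completed by finitely many local descent steps.

A *run* is any infinite sequence produced by these rules, with arbitrary choices in Step 1. It is a *descent run* if

$$
L_{\rho_k}(p^k,\bar y^k)\le L_{\rho_k}(p^{k-1},\bar y^k)\qquad\text{for all }k. \tag{2.3}
$$

Let $a=\max_{\mathbb M}\|DF\|$. Every iteration with $\rho_k\le\bar\rho$ satisfies

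$$
\|y^k\|\le\max_{z\in\mathcal B}\|z\|+\bar\rho\max_{\mathbb M}\|F\|,\qquad
\operatorname{Hess}L(p^k,y^k)\succeq-(a^2\bar\rho+\epsilon_k). \tag{2.4}
$$

**Lemma 2.2.** *If $F(p^k)$ converges to a point of $\mathcal K$, then $\nu^k\to0$.*

*Proof.* We have $|\nu^k_j|\le|F_j(p^k)|$ for every $j$, which settles the components with limit zero. Any other component belongs to an inequality and has a negative limit. Eventually $\bar y^k_j$ decreases by a fixed positive amount at each iteration until it reaches zero, and from then on $\nu^k_j=0$. ∎

### 2.2. The assumptions

We use two assumptions.

**(H1)** There are a feasible point $p^*$, a vector $y^*\in\mathcal K^\circ$ with $(y^*)^\top F(p^*)=0$, and $\gamma>0$ such that

$$
L(q,y^*)\ge f(p^*)+\frac\gamma2\|q-p^*\|^2\qquad\text{for all }q\in\mathbb M .
$$

**(H2)** For every $y\in\mathcal K^\circ$, every second-order stationary point of $L(\cdot,y)$ is a global minimizer of $L(\cdot,y)$ on $\mathbb M$.

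Under (H1), $p^*$ is the unique global minimizer of (1.1), $f_D=f^*$, and $y^*$ is a KKT multiplier at $p^*$. The active gradients may be dependent in any way. Assumption (H2) concerns the ordinary Lagrangian only.

**Lemma 2.3.** *Assume* (H2). *For every $\chi>0$ there are $\bar\rho,\bar\epsilon>0$, depending only on $\chi$, the problem and $\mathcal B$, such that every iteration with $\rho_k\le\bar\rho$ and $\epsilon_k\le\bar\epsilon$ satisfies*

$$
L(p^k,y^k)\le\min_{\mathbb M}L(\cdot,y^k)+\chi .
$$

*Proof.* Otherwise there are iterations, possibly from different runs, that violate the inequality while their penalties and tolerances tend to zero. By (2.2), (2.4) and compactness, a subsequence of them converges to a pair $(p,y)$ such that $p$ is second-order stationary for $L(\cdot,y)$ and $L(p,y)\ge\min_{\mathbb M}L(\cdot,y)+\chi$. This contradicts (H2). ∎

## 3. Convergence to a global minimizer

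In this section (H1) holds and $y^*\in\mathcal B$. Define

$$
d_k=\|p^k-p^*\|,\qquad E_k=f(p^k)-f^*+(y^*)^\top\nu^k,\qquad \Delta_k=L(p^k,y^k)-L(p^*,y^k).
$$

Since $F(p^k)-\nu^k\in\mathcal K$, and since projection onto $\mathcal B$ is nonexpansive,

$$
E_k\ge L(p^k,y^*)-f^*\ge\frac\gamma2d_k^2,\qquad \|\bar y^{k+1}-y^*\|\le\|y^k-y^*\|. \tag{3.1}
$$

**Lemma 3.1.** *Every iteration satisfies*

$$
\|y^k-y^*\|^2+\rho_k^2\|\nu^k\|^2+2\rho_kE_k\le\|\bar y^k-y^*\|^2+2\rho_k\Delta_k .
$$

*Proof.* By Lemma 2.1(i) and the inequality $L(p^*,y^k)\le f^*$,

$$
(y^k-y^*)^\top\nu^k=L(p^k,y^k)-f^*-E_k\le\Delta_k-E_k .
$$

Insert this into the expansion of $\|\bar y^k-y^*\|^2=\|y^k-y^*-\rho_k\nu^k\|^2$. ∎

The multiplier thus approaches $y^*$ whenever $\Delta_k$ is a fraction of $E_k$. This motivates the next definition.

**Definition 3.1.** *A number $\bar\rho>0$ is* admissible *if there are $\beta\in(0,1)$ and $C,\bar\epsilon>0$, depending only on $\bar\rho$, the problem and $\mathcal B$, such that every iteration with $\rho_k\le\bar\rho$ and $\epsilon_k\le\bar\epsilon$ satisfies*

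$$
\Delta_k\le\beta E_k+C\epsilon_k^2. \tag{3.2}
$$

Put $V_k=\|y^k-y^*\|^2+\rho_k^2\|\nu^k\|^2+2(1-\beta)\rho_kE_k$. By Lemma 3.1, any iteration that satisfies (3.2) also satisfies

$$
V_k\le\|\bar y^k-y^*\|^2+2C\rho_k\epsilon_k^2. \tag{3.3}
$$

We will use a local criterion for (3.2). Given $\beta\in(0,1)$ and $R>0$, take $r$ from Lemma 1.1 with $\eta=\beta\gamma/16$. If $d_k\le r$, $\|y^k\|\le R$ and $\operatorname{Hess}L(p^k,y^k)\succeq-\eta$, then

$$
\Delta_k\le2\epsilon_kd_k+\frac{\beta\gamma}4d_k^2\le\frac{\beta\gamma}2d_k^2+\frac{4\epsilon_k^2}{\beta\gamma}\le\beta E_k+\frac{4\epsilon_k^2}{\beta\gamma}. \tag{3.4}
$$

**Lemma 3.2.** *Under* (H1) *and* (H2), *an admissible number exists.*

*Proof.* Take $\beta=1/2$ and $C=8/\gamma$. Let $R$ be the bound in (2.4) for $\bar\rho=1$, and let $r$ be as in (3.4). Choose $\bar\rho\le1$ and $\bar\epsilon$ so small that $a^2\bar\rho+\bar\epsilon\le\gamma/32$ and Lemma 2.3 holds with $\chi=\gamma r^2/4$. If $d_k\le r$, then (3.4) applies. If $d_k>r$, then $\Delta_k\le\gamma r^2/4\le E_k/2$. ∎

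**Theorem 3.1.** *Assume* (H1) *with $y^*\in\mathcal B$, and let $\bar\rho$ be admissible; such a number exists under* (H2). *If $\rho_{\max}\le\bar\rho$ and $\sum_k\epsilon_k^2<\infty$, then every run satisfies*

$$
\sum_k\big(\|p^k-p^*\|^2+\|\nu^k\|^2\big)<\infty .
$$

*In particular, $p^k$ converges to the global minimizer of* (1.1).

*Proof.* Inequality (3.3) holds for all large $k$. Sum it, using (3.1) and $\rho_1\le\rho_k\le\bar\rho$. ∎

We now remove the cap. Above the threshold, nonglobal local minimizers can satisfy (2.2) and trap the method. The proof shows that slow growth brings the iterates near $(p^*,y^*)$ before the threshold is crossed, and that descent keeps them there afterward.

**Lemma 3.3.** *Let $\bar\rho$ be admissible, $\rho_1<\bar\rho$ and $\sum_k\epsilon_k^2<\infty$. For all $\zeta>0$ and $k_1\in\mathbb N$ there is $\bar\theta>1$ such that every run with $\theta\le\bar\theta$ has an index $j\ge k_1$ with $\rho_j\le\bar\rho$ and $E_j+\|\nu^j\|^2+\epsilon_j\le\zeta$.*

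*Proof.* Increase $k_1$ so that $\epsilon_k\le\min\{\bar\epsilon,\zeta/2\}$ for $k\ge k_1$. If $\rho_1\theta^{k_1+T}\le\bar\rho$, we may sum (3.3) over $k_1\le k<k_1+T$ and obtain

$$
\min\{\rho_1^2,\,2(1-\beta)\rho_1\}\sum_{k=k_1}^{k_1+T-1}\big(E_k+\|\nu^k\|^2\big)\le(\operatorname{diam}\mathcal B)^2+2C\bar\rho\sum_k\epsilon_k^2 .
$$

Choose $T$ so large that some term on the left must be at most $\zeta/2$. Then choose $\bar\theta>1$ with $\rho_1\bar\theta^{k_1+T}\le\bar\rho$. ∎

**Theorem 3.2.** *Assume* (H1), *with $y^*\in\mathcal B$ the only KKT multiplier at $p^*$. Let $\bar\rho$ be admissible, $\rho_1<\bar\rho$, and $\epsilon_k\le\epsilon_0\kappa^k$ for some $\epsilon_0>0$ and $\kappa\in(0,1)$. Then there is $\bar\theta>1$ such that every descent run with $\theta\le\bar\theta$ satisfies $(p^k,y^k)\to(p^*,y^*)$. This holds for all $p^0$, $\bar y^1$, $\tau$ and $\rho_{\max}$, including $\rho_{\max}=\infty$.*

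*Proof.* We may assume that $C\ge4/(\beta\gamma)$, and we restrict to $\theta\le\min\{2,1/\kappa\}$. The constants $v$, $k_1$ and $\zeta$ below do not depend on $\theta$ or on the run.

We first bound an iteration in terms of the preceding one. Let $k\ge2$. Lemma 2.1(ii) with $z=y^*$, together with (H1), gives

$$
2\rho_k\big(L_{\rho_k}(p^k,\bar y^k)-f^*\big)\ge\rho_k\gamma d_k^2+\|y^k-y^*\|^2-\|\bar y^k-y^*\|^2 .
$$

For $z\in\mathcal K^\circ$ we have $z^\top F(p^{k-1})\le z^\top\nu^{k-1}$. Hence (2.1) gives

$$
L_{\rho_k}(p^{k-1},\bar y^k)\le f^*+E_{k-1}+(\bar y^k-y^*)^\top\nu^{k-1}+\frac{\rho_k}2\|\nu^{k-1}\|^2 .
$$

Combine these two inequalities with (2.3), and use (3.1) and $\rho_1\le\rho_k\le2\rho_{k-1}$:

$$
\begin{aligned}
\rho_1\gamma d_k^2+\|y^k-y^*\|^2&\le2\rho_kE_{k-1}+\|\bar y^k-y^*+\rho_k\nu^{k-1}\|^2\\
&\le4\rho_{k-1}E_{k-1}+2\|y^{k-1}-y^*\|^2+8\rho_{k-1}^2\|\nu^{k-1}\|^2\le\frac{8V_{k-1}}{1-\beta}.
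\end{aligned}\tag{3.5}
$$

Since $\operatorname{Hess}L(p^*,y^*)\succeq0$, criterion (3.4) applies whenever $(p^k,y^k)$ is close to $(p^*,y^*)$, however large $\rho_k$ is. By (3.5) and (3.3), there is therefore $v>0$ such that

$$
V_{k-1}\le v\quad\Longrightarrow\quad V_k\le\|y^{k-1}-y^*\|^2+2C\rho_k\epsilon_k^2\le V_{k-1}+2C\rho_k\epsilon_k^2. \tag{3.6}
$$

As $\rho_k\epsilon_k^2\le\rho_1\epsilon_0^2\kappa^k$, we can choose $k_1$ with $2C\sum_{k>k_1}\rho_k\epsilon_k^2\le v/2$.

Next we claim that, for some $\zeta>0$,

$$
\rho_j\le\bar\rho\ \text{ and }\ E_j+\|\nu^j\|^2+\epsilon_j\le\zeta\quad\Longrightarrow\quad V_j\le v/2 .
$$

Indeed, consider any sequence of iterations with penalties at most $\bar\rho$ along which $E_j+\|\nu^j\|^2+\epsilon_j\to0$. Their points converge to $p^*$ by (3.1), and their multipliers are bounded by (2.4). By (2.2) and Lemma 2.1(i), each limit of these multipliers is a KKT multiplier at $p^*$, so it equals $y^*$. Thus $V_j\to0$, which proves the claim.

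Lemma 3.3 now provides $\bar\theta$ such that every run with $\theta\le\bar\theta$ has an index $j\ge k_1$ with $V_j\le v/2$. By (3.6) and induction, $V_k\le v$ for all $k\ge j$. Summing the first inequality in (3.6) gives $\sum_k(\rho_k^2\|\nu^k\|^2+\rho_kE_k)<\infty$. Hence $p^k\to p^*$ and $\nu^k\to0$. Finally, $(y^k)$ is bounded and its limit points are KKT multipliers at $p^*$, so $y^k\to y^*$. ∎

## 4. Benign manifolds and convex relaxations

**Definition 4.1.** *The manifold $\mathbb M$ is* benign *if, for every $w\in\mathbb R^n$, every second-order stationary point of $q\mapsto w^\top q$ on $\mathbb M$ is a global minimizer. It is* spherical *if it lies in a sphere centered at the origin.*

Every affine problem on a benign manifold satisfies (H2). The following examples are classical (see, e.g., [11, 14]), and we include the short verification.

**Proposition 4.1.** *The following manifolds, and their products, are benign and spherical:*

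(i) *the symmetric $N\times N$ matrices with a given nonconstant spectrum, in particular the Grassmannian $\mathrm{Gr}_{N,\ell}$ of orthogonal projectors of rank $\ell$, for $0<\ell<N$;*

(ii) *the Stiefel manifold $\{Y\in\mathbb R^{N\times\ell}\mid Y^\top Y=I\}$ for $\ell<N$, in particular the sphere;*

(iii) *the rotation group $\mathrm{SO}(N)$, for $N\ge2$.*

*Proof.* Sphericity and the claim about products are immediate. Consider a second-order stationary point of $\langle W,\cdot\rangle$.

(i) The point $X$ commutes with $W$. Let $x_i$ and $w_i$ be their eigenvalues in a common eigenbasis. Rotating $X$ by an angle $t$ in the plane $(i,j)$ changes the value by $-(w_i-w_j)(x_i-x_j)\sin^2t$. So the eigenvalues are oppositely ordered, and $X$ is a global minimizer by the trace inequality for symmetric matrices.

(ii) Stationarity of $Y$ means that $W=YS$ with $S$ symmetric. For unit vectors $u\in\mathbb R^\ell$ and $z\perp\operatorname{range}Y$, the curve $Y+((\cos t-1)Yu+(\sin t)z)u^\top$ changes the value by $(\cos t-1)u^\top Su$. Hence $S\preceq0$. Every point $Y'$ of the manifold then satisfies $\langle W,Y'\rangle=\langle S,Y^\top Y'\rangle\ge\operatorname{tr}S=\langle W,Y\rangle$.

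(iii) Again $W=YS$ with $S$ symmetric. Work in an eigenbasis of $S$, with $s_1$ the largest eigenvalue. Plane rotations give $s_i+s_j\le0$ for $i\ne j$. For $Q\in\mathrm{SO}(N)$ we have $\langle W,YQ-Y\rangle=-\sum_is_i(1-Q_{ii})$, which is nonnegative if $s_1\le0$. Otherwise it is at least $s_1(N-2-\operatorname{tr}Q')$, where $Q'=\operatorname{diag}(-1,1,\dots,1)Q$. This is nonnegative because the orthogonal matrix $Q'$ has the eigenvalue $-1$. ∎

**Theorem 4.1.** *The following statements are equivalent.*

(i) *The manifold $\mathbb M$ is benign.*

(ii) *For every affine problem on $\mathbb M$ satisfying* (H1) *and every box $\mathcal B\ni y^*$, there is $\bar\rho>0$ such that all runs with $\rho_{\max}\le\bar\rho$ and $\sum_k\epsilon_k^2<\infty$ converge to the global minimizer.*

*If $\mathbb M$ is not benign, then some affine problem satisfying* (H1) *has a nonoptimal feasible point that is a strict local minimizer of $L_\rho(\cdot,0)$ for every $\rho>0$.*

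*Proof.* Lemma 3.2 and Theorem 3.1 show that (i) implies (ii).

Suppose that $\hat p$ is a nonglobal second-order stationary point of $c^\top q$. Let $p^*$ be a point of $\mathbb M$ farthest from $tc$, where $t>0$. Since $p^*$ maximizes $\|q\|^2-2tc^\top q$, we have $c^\top p^*<c^\top\hat p$ for large $t$. Fix such a $t$. The inequality $\|q-tc\|\le\|p^*-tc\|$ can be written as

$$
(tc-p^*)^\top(q-p^*)\ge\tfrac12\|q-p^*\|^2\qquad(q\in\mathbb M).
$$

Put $u=\hat p-p^*$. Both $c^\top u$ and $(tc-p^*)^\top u$ are positive. So there is $\gamma>0$ such that $w=\gamma(tc-p^*)$ satisfies $w-c\perp u$.

Let the rows of $A$ be an orthonormal basis of $u^\perp$, and consider the problem of minimizing $c^\top q$ on $\mathbb M$ subject to $A(q-p^*)=0$. With $y^*=A(w-c)$ we have $L(q,y^*)-c^\top p^*=w^\top(q-p^*)$, so (H1) holds.

The point $\hat p$ is feasible and not optimal. The vector $u$ is not tangent at $\hat p$, because $c$ is normal there and $c^\top u\ne0$. Hence $A$ is injective on $T_{\hat p}\mathbb M$. It follows that $L_\rho(\cdot,0)$ has zero gradient and positive definite Hessian at $\hat p$ for every $\rho>0$. If $\mathcal B$ contains $0$ and $y^*$, the constant sequence $(p^k,y^k)=(\hat p,0)$ is a run. So (ii) fails. ∎

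For spherical manifolds the threshold can be computed. It does not depend on $\mathcal B$, and the objective may be nonlinear.

**Theorem 4.2.** *Let $\mathbb M$ be benign and spherical, and let $F(q)=Aq-b$. Let $f$ be a $C^2$ function on $\mathbb R^n$ whose Hessian eigenvalues lie in a fixed interval of length $\omega$, so that $\omega=0$ for affine $f$. Assume* (H1) *with $y^*\in\mathcal B$. Then every $\bar\rho>0$ with*

$$
\bar\rho\|A\|^2+\omega<\gamma \tag{4.1}
$$

*is admissible. If moreover $\rho_k\equiv\bar\rho$ and $\epsilon_k\equiv0$, every run satisfies*

$$
\sum_k\|p^k-p^*\|^2\le\frac{\|\bar y^1-y^*\|^2}{\bar\rho\,(\gamma-\omega-\bar\rho\|A\|^2)}. \tag{4.2}
$$

*Proof.* Let the interval be $[\alpha,\alpha+\omega]$, and let $\rho_k\le\bar\rho$. Write the Euclidean gradient of $L(\cdot,y^k)$ at $p^k$ as $w=w_T+w_N$, the sum of its tangent and normal parts. By (2.2) and (1.2), we have $\|w_T\|\le\epsilon_k$ and

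$$
w_N^\top\mathrm{II}_{p^k}(\xi,\xi)\ge-\sigma\|\xi\|^2,\qquad\text{where }\ \sigma=\bar\rho\|A\|^2+\epsilon_k+\alpha+\omega .
$$

Since $\mathbb M$ is spherical, $p^k$ is a normal vector at $p^k$, and $(p^k)^\top\mathrm{II}_{p^k}(\xi,\xi)=-\|\xi\|^2$. Thus $p^k$ is second-order stationary for the linear function defined by $w_N-\sigma p^k$, and hence minimizes it on $\mathbb M$. Therefore

$$
w_N^\top(p^k-p^*)\le\sigma(p^k)^\top(p^k-p^*)=\frac\sigma2d_k^2 .
$$

Taylor's formula in $\mathbb R^n$ gives $\Delta_k\le w^\top(p^k-p^*)-\frac\alpha2d_k^2$. With $g=\gamma-\omega-\bar\rho\|A\|^2>0$, we obtain

$$
\Delta_k\le\epsilon_kd_k+\tfrac12(\gamma-g+\epsilon_k)d_k^2. \tag{4.3}
$$

Now $\epsilon_kd_k\le gd_k^2/8+2\epsilon_k^2/g$. So (3.2) holds with $\bar\epsilon=g/4$, $\beta=1-g/(2\gamma)$ and $C=2/g$. If $\epsilon_k=0$, then (4.3) gives $2(E_k-\Delta_k)\ge gd_k^2$, and summing Lemma 3.1 proves (4.2). ∎

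*Example 1.* The threshold (4.1) is sharp. Minimize $q_2$ on the unit circle subject to $q_1=0$. Then (H1) holds with $p^*=(0,-1)$, $y^*=0$ and $\gamma=1$, while $\|A\|=1$ and $\omega=0$. Along $q=(\sin t,\cos t)$ we have $L_\rho(q,0)=\cos t+\frac\rho2\sin^2t$. The nonoptimal point $(0,1)$ gives a constant run for $\rho\ge1$, and it is a strict local minimizer of the subproblem for $\rho>1$.

We next show that, for typical affine data, (H1) is the same as exactness of the relaxation. The normal bundle $N\mathbb M=\{(p,w)\mid p\in\mathbb M,\ w\in N_p\mathbb M\}$ is a manifold of dimension $n$.

**Lemma 4.1.** *Fix $A$, and let $\mathcal Z\subset N\mathbb M$ be a null set. For almost every $(c,b)$, no feasible point $p$ of the affine problem has a KKT multiplier $y$ with $(p,c+A^\top y)\in\mathcal Z$.*

*Proof.* The map

$$
\Psi(p,w,z)=\big(w-A^\top\Pi(z),\ Ap-z+\Pi(z)\big)
$$

from $N\mathbb M\times\mathbb R^{s+m}$ to $\mathbb R^n\times\mathbb R^{s+m}$ is locally Lipschitz, and the two spaces have the same dimension. Hence $\Psi(\mathcal Z\times\mathbb R^{s+m})$ is null. If $y$ is a KKT multiplier at $p$, then $z=y+Ap-b$ satisfies $\Pi(z)=y$, and so $(c,b)=\Psi(p,c+A^\top y,z)$. ∎

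**Theorem 4.3.** *Let $\mathbb M$ be benign and spherical, and fix $A$. For almost every $(c,b)$ such that the affine problem is feasible, the following hold.*

(i) *If the relaxation* (1.3) *is exact, then* (H1) *holds and $y^*$ is the only KKT multiplier at $p^*$. Thus, for boxes containing $y^*$, Theorems* 3.1 *and* 3.2 *apply with any $\bar\rho>0$ such that $\bar\rho\|A\|^2<\gamma$.*

(ii) *If the relaxation is not exact, then for every box and every sufficiently small $\rho_{\max}$, no run converges to a feasible point.*

*Item* (ii) *holds for all $(c,b)$.*

*Proof.* (i) Feasibility places $b$ in the convex set $A(\operatorname{conv}\mathbb M)-\mathcal K$. Its boundary is null, so we may take $b$ in its interior. The value of (1.3) is then a finite convex function of the right-hand side near $b$. A subgradient yields $y^*\in\mathcal K^\circ$ with $\min_{\mathbb M}L(\cdot,y^*)=f_D$. For a global minimizer $p^*$, exactness gives

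$$
f^*\ge L(p^*,y^*)\ge f_D=f^* .
$$

So $y^*$ is a KKT multiplier at $p^*$, and $p^*$ minimizes the linear function defined by $w^*=c+A^\top y^*$.

For $p\in\mathbb M$, let $\mathcal C_p\subset N_p\mathbb M$ be the closed convex cone of vectors whose linear function is minimized on $\mathbb M$ at $p$. Consider the Borel set

$$
\mathcal Z=\{(p,w)\mid w\in\mathcal C_p,\ \ w+\gamma p\notin\mathcal C_p\text{ for all rational }\gamma>0\}.
$$

Since $p\in N_p\mathbb M$, each fiber of $\mathcal Z$ lies in the boundary of $\mathcal C_p$ in $N_p\mathbb M$. By Fubini's theorem, $\mathcal Z$ is null. By Lemma 4.1 we may assume that $w^*+\gamma p^*\in\mathcal C_{p^*}$ for some $\gamma>0$. Then

$$
L(q,y^*)-f^*=(w^*)^\top(q-p^*)\ge\gamma(p^*)^\top(p^*-q)=\frac\gamma2\|q-p^*\|^2,
$$

which is (H1).

Finally, apply Sard's theorem to the restriction to $\mathbb M$ of each subset of the rows of $A$. For almost every $b$, the active gradients are linearly independent at every feasible point, so the multiplier is unique.

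(ii) Apply Lemma 2.3 with $\chi=(f^*-f_D)/2$. For small $\rho_{\max}$ and large $k$,

$$
f(p^k)+(y^k)^\top\nu^k=L(p^k,y^k)\le f_D+\chi<f^* .
$$

If $p^k$ converged to a feasible point, then $(y^k)^\top\nu^k\to0$ by Lemma 2.2 and (2.4). The limit would have objective value less than $f^*$, which is impossible. ∎

## 5. Separating the extrinsic and intrinsic approaches

Let $2\le\ell<N$, and consider an affine problem on $\mathrm{Gr}_{N,\ell}$, in the space of symmetric matrices. Writing $X=YY^\top$ turns it into

$$
\underset{Y\in\mathbb R^{N\times\ell}}{\text{Minimize}}\ \langle c,YY^\top\rangle\qquad\text{subject to}\quad Y^\top Y=I,\quad A(YY^\top)-b\in\mathcal K. \tag{5.1}
$$

The map $Y\mapsto YY^\top$ from the Stiefel manifold to $\mathrm{Gr}_{N,\ell}$ is open. So if $Y^\top Y=I$ is kept as a lower-level constraint, local minimizers of the subproblems map to local minimizers on $\mathrm{Gr}_{N,\ell}$, and section 4 applies to their images.

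A *Euclidean run* is a run of Algorithm 2.1 on $\mathbb R^{N\times\ell}$ in which the upper triangular entries of $Y^\top Y-I$ are penalized along with the other constraints. Lemmas 2.1 and 2.2 do not use compactness, so they remain valid for these runs. Call a feasible point $X$ *nonscalar* if no KKT multiplier $y$ at $X$ makes $(c+A^\top y)X$ a multiple of $X$.

**Theorem 5.1.** *For affine problems on $\mathrm{Gr}_{N,\ell}$ with $2\le\ell<N$, the following hold.*

(i) *For fixed $A$ and almost every $(c,b)$, all feasible points are nonscalar.*

(ii) *In a Euclidean run with bounded penalties, $Y_kY_k^\top$ cannot converge to a nonscalar feasible point.*

(iii) *Suppose that a global minimizer $X^*$ is nonscalar and that there is a strict local minimizer $\hat X\ne X^*$. Then, for every choice of the parameters in Step* 0, *there is a Euclidean run consisting of exact local minimizers of the subproblems in which $Y_kY_k^\top$ does not converge to $X^*$.*

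*Proof.* (i) The normal space at $X$ consists of the symmetric matrices $W$ that commute with $X$. Since $\ell\ge2$, those for which $WX$ is a multiple of $X$ form a proper subspace. Apply Lemma 4.1.

(ii) Suppose that $Y_kY_k^\top\to X$, with $X$ feasible. The eigenvalues of $Y_k^\top Y_k$ are the $\ell$ largest eigenvalues of $Y_kY_k^\top$, so $Y_k^\top Y_k\to I$. By Lemma 2.2, $\nu^k\to0$. Pass to a subsequence along which $Y_k\to Y$, $\rho_k\to\rho$, and the multipliers converge.

Let $y$ be the limiting multiplier of the affine constraints. It is complementary at $X$ by Lemma 2.1(i). Write the limiting multiplier of $Y^\top Y=I$ as a symmetric matrix $\Lambda$, and put $W=c+A^\top y$. Let $J$ be the Jacobian of all the constraints of (5.1) at $Y$. In the limit, (2.2) gives

$$
WY+Y\Lambda=0,\qquad \mathcal Q(U):=2\langle WU+U\Lambda,U\rangle+\rho\|JU\|^2\ge0\quad\text{for all }U\in\mathbb R^{N\times\ell}.
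$$

Take $U=Y\Omega$ with $\Omega$ skew-symmetric. Then $JU=0$ and $WU+U\Lambda=Y(\Omega\Lambda-\Lambda\Omega)$. The matrix $\Omega\Lambda-\Lambda\Omega$ is symmetric, hence orthogonal to $\Omega$, so $\mathcal Q(U)=0$.

A zero of a positive semidefinite form lies in its kernel. As $JU=0$, this gives $WU+U\Lambda=0$, that is, $\Omega\Lambda=\Lambda\Omega$. Since $\Omega$ was arbitrary, $\Lambda$ is a multiple of the identity. Thus $WX$ is a multiple of $X$. In particular, $W$ commutes with $X$, so $y$ is a KKT multiplier at $X$. Hence $X$ is not nonscalar.

(iii) Choose $0<r<\|\hat X-X^*\|$ such that $\hat X$ is the only feasible point within distance $r$ of $\hat X$ whose value is at most $f(\hat X)$. The set $\mathcal U=\{Y\mid\|YY^\top-\hat X\|\le r\}$ is compact, and the minimum of the augmented Lagrangian over $\mathcal U$ is at most $f(\hat X)$.

By Lemma 2.1(i), the residuals $\nu$ of the minimizers over $\mathcal U$ tend to zero as $\rho\to\infty$, uniformly for safeguarded multipliers in the box. Their limit points are therefore feasible with value at most $f(\hat X)$, so they satisfy $YY^\top=\hat X$. Consequently there is $\hat\rho$ such that, for $\rho\ge\hat\rho$, these minimizers are interior to $\mathcal U$ and are local minimizers of the subproblem.

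Select such a minimizer whenever $\rho_k\ge\hat\rho$. Otherwise select a global minimizer of the subproblem, which exists because the quartic penalty on $Y^\top Y-I$ makes it coercive. If the penalties stay bounded, (ii) applies. If they do not, the run eventually stays in $\mathcal U$. ∎

*Example 2.* On $\mathrm{Gr}_{3,2}$, minimize $-X_{11}-2X_{22}$ subject to $X_{13}=X_{23}=0$. Write $X=I-uu^\top$ with $\|u\|=1$, so that the objective is $u_1^2+2u_2^2-3$. For $X^*=\operatorname{diag}(1,1,0)$,

$$
f(X)-f(X^*)\ge1-u_3^2=\tfrac12\|X-X^*\|^2 .
$$

Hence (H1) holds with $y^*=0$ and $\gamma=1$. Since $\|A\|^2=1/2$, all Riemannian runs with $\rho_{\max}<2$, $0\in\mathcal B$ and square-summable tolerances converge to $X^*$.

On the other hand, $y^*=0$ is the only KKT multiplier at $X^*$, and $c=\operatorname{diag}(-1,-2,0)$, so $X^*$ is nonscalar. The point $u=(1,0,0)$ is another strict local minimizer. By Theorem 5.1(iii), no choice of parameters makes all Euclidean runs converge to $X^*$. The failing run constructed there need not be a descent run, but the Riemannian guarantee just stated does not require descent either.

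## 6. $k$-Means clustering

Let the rows of $Z\in\mathbb R^{N\times\delta}$ be data points to be split into $\ell$ clusters, where $2\le\ell<N$. Put $D=ZZ^\top$, and let $e$ be the vector of ones. The *partition matrix* of a clustering has entry $1/n_a$ in position $(i,j)$ if $i$ and $j$ lie in the same cluster, of size $n_a$, and entry $0$ otherwise. The $k$-means problem is [20]

$$
\underset{X\in\mathrm{Gr}_{N,\ell}}{\text{Minimize}}\ -\langle D,X\rangle\qquad\text{subject to}\quad (Xe-e)/\sqrt N=0,\quad -X\le0, \tag{6.1}
$$

whose feasible points are exactly the partition matrices. Here $\|A\|^2\le2$. Formulation (6.1) imposes $YY^\top\ge0$ where [4, 13] impose $Y\ge0$.

The Peng–Wei relaxation [20] maximizes $\langle D,X\rangle$ over

$$
\mathcal P=\{X\succeq0\mid\operatorname{tr}X=\ell,\ Xe=e,\ X\ge0\}.
$$

It coincides with (1.3). Indeed, $\operatorname{conv}\mathrm{Gr}_{N,\ell}=\{0\preceq X\preceq I\mid\operatorname{tr}X=\ell\}$, and a symmetric stochastic matrix satisfies $X\preceq I$. For other nonconvex formulations of this relaxation, the analysis in [26] is local, and global optimality in [24] rests on an assumption about the landscape.

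Theorem 4.3(i) does not cover (6.1), whose data are special. A separate argument gives the following.

**Theorem 6.1.** *For almost every $Z\in\mathbb R^{N\times\delta}$, the following hold.*

(i) *If a partition matrix $X^*$ solves the Peng–Wei relaxation, then* (6.1) *satisfies* (H1) *at $X^*$. Every run with $y^*\in\mathcal B$, $\rho_{\max}<\gamma/2$ and $\sum_k\epsilon_k^2<\infty$ converges to $X^*$.*

(ii) *If no partition matrix solves the relaxation, then for every box and every sufficiently small $\rho_{\max}$, no run converges to a partition matrix.*

*Proof.* Item (ii) follows from Theorem 4.3(ii). There are finitely many partitions, so for (i) we may fix $X^*$. Let $\mathcal D$ be the closed convex cone of symmetric matrices $D'$ such that $X^*$ maximizes $\langle D',\cdot\rangle$ over $\mathcal P$.

Write $Z=Z_0+Z_1$ with $Z_0=X^*Z$. The $i$th row $m_i$ of $Z_0$ is the centroid of the cluster of $i$. Outside a null set, the $\ell$ centroids are distinct. Let $\Delta_{\min}>0$ be their least distance and $n_{\min}$ the least cluster size. For $X\in\mathcal P$, let $o(X)$ be the sum of the entries $X_{ij}$ with $i$ and $j$ in different clusters. Since $X$ is symmetric and stochastic,

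$$
\langle Z_0Z_0^\top,X^*-X\rangle=\frac12\sum_{i,j}X_{ij}\|m_i-m_j\|^2\ge\frac{\Delta_{\min}^2}2\,o(X),\qquad
\langle X^*,X^*-X\rangle\le\frac{o(X)}{n_{\min}} .
$$

Hence $Z_0Z_0^\top-\gamma_0X^*\in\mathcal D$ for $\gamma_0=n_{\min}\Delta_{\min}^2/2$. Also $-Z_1Z_1^\top\in\mathcal D$, because $X^*Z_1=0$ and $X\succeq0$ on $\mathcal P$.

For $t>0$, let $D_t=(tZ_0+Z_1)(tZ_0+Z_1)^\top$. If $0<t'<t$, then

$$
\frac{D_t}t=\frac{D_{t'}}{t'}+(t-t')Z_0Z_0^\top-\Big(\frac1{t'}-\frac1t\Big)Z_1Z_1^\top .
$$

So $D_{t'}\in\mathcal D$ implies $D_t-t(t-t')\gamma_0X^*\in\mathcal D$.

Consider the Borel set of data with distinct centroids for which $D\in\mathcal D$ but $D-\gamma X^*\notin\mathcal D$ for all $\gamma>0$. By the last implication, it meets each half-line $\{tZ_0+Z_1\mid t>0\}$ in at most one point. By Fubini's theorem, with polar coordinates for $Z_0$, it is null. We may therefore assume that $D-\gamma X^*\in\mathcal D$ for some $\gamma>0$.

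Let $\mathcal S=\{X\succeq0\mid\operatorname{tr}X=\ell\}$. With $\alpha=(\ell-1)/(N-1)$, the matrix $\alpha I+(1-\alpha)ee^\top/N$ lies in $\mathcal P$ and in the relative interior of $\mathcal S$. A convex program with finite value, affine constraints, and a feasible point in the relative interior of its domain has a Lagrange multiplier [21, Theorem 28.2]. Thus there is $y^*\in\mathcal K^\circ$, with $(y^*)^\top F(X^*)=0$, such that $X^*$ minimizes $L(X,y^*)+\gamma\langle X^*,X\rangle$ over $\mathcal S$. For $X\in\mathrm{Gr}_{N,\ell}\subset\mathcal S$, this gives

$$
L(X,y^*)-f(X^*)\ge\gamma\langle X^*,X^*-X\rangle=\frac\gamma2\|X-X^*\|^2 .
$$

This is (H1). Theorems 4.2 and 3.1 complete the proof. ∎

*Remark 1.* Consider a Gaussian mixture with equal cluster sizes and noise covariance $\sigma^2I$, and fix $\alpha\in(0,1)$. Suppose that $\ell\le C_\alpha\log N/\log\log N$ for a small constant $C_\alpha$, and that the squared distances between the centers are at least

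$$
(1+\alpha)\,4\sigma^2\Big(1+\sqrt{1+\frac{\ell\delta}{N\log N}}\Big)\log N .
$$

Chen and Yang [15, Corollary 2.2] prove that the planted partition then solves the Peng–Wei relaxation with probability tending to one. They also show that exact recovery is impossible in the minimax sense when $1+\alpha$ is replaced by $1-\alpha$ [15, Theorem 2.3]. By Theorem 6.1, Algorithm 2.1 attains this threshold from every starting point, provided that the tolerances are square-summable, the box is large enough, and $\rho_{\max}$ is small enough. The last two requirements depend on the data.

## 7. Conclusions

The lower-level constraints affect which minimizer an augmented Lagrangian method can be guaranteed to find. For affine problems satisfying (H1), benign manifolds are exactly those on which small penalties and local second-order subproblem solutions always yield the global minimizer. On benign spherical manifolds, for almost all affine data, this regime has the same reach as the convex relaxation. On Grassmannians of rank at least two, for almost all affine data, penalizing the orthogonality equations rules out convergence with bounded penalties.

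The results have three limitations. The threshold $\bar\rho$ and the growth factor $\bar\theta$ depend on quantities that are not known in advance. Theorem 3.2 requires a unique multiplier, which fails in (6.1), so our clustering result uses a cap; we do not know whether uniqueness can be dropped. Finally, the experiments in [4] use other formulations and a first-order stopping test, and we make no claim about those particular runs.
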